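# How Many Votes Do Positional Rules Need?

Claude

*Autonomous unpublished manuscript*

Caragiannis, Procaccia and Shah showed that rules which follow pairwise majorities recover a ranking of $m$ alternatives from $O(\log m)$ Mallows votes, and they gave polynomial bounds for a family of positional scoring rules. We determine how far the positional side can be improved. For every fixed noise level, as $m\to\infty$, we find the sharp recovery threshold, including the constant in front of $\log m$, for two families. Among scoring rules whose tie-breaking sees only the scores, Borda count has the optimal threshold, even against scoring vectors tailored to the noise. Among all rules that see only how often each alternative takes each position, the optimal threshold is attained by a noise-dependent correction of Borda count. It lies strictly between the thresholds of Borda count and pairwise majority. In the high-noise limit, taken after $m\to\infty$, position counts require $3/2$ times as many votes as pairwise majority, and scoring rules require $\pi^2/6$ times as many.

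## 1. INTRODUCTION

Since Borda and Condorcet, there have been two main ways to summarize ranked votes. One records the positions that each alternative receives. The other records how each pair of alternatives is ordered. When votes are noisy copies of a true ranking, we can compare the two by counting the votes that each needs to recover that ranking.

Caragiannis et al. [2013] began this comparison under Mallows' model. They proved that every *pairwise-majority consistent* (PM-c) rule, such as the Kemeny rule, needs $O(\log m)$ votes for $m$ alternatives, and that this order is optimal. In contrast, plurality needs exponentially many votes. For strictly decreasing scoring vectors they gave an upper bound that is smallest, at $O(m^2\log m)$, for Borda count. The bound for Borda count has since been improved to $O(\log m)$ [Sima et al. 2024].

Orders of growth therefore no longer separate the two approaches, and two questions remain. Can a well-designed scoring vector beat Borda count? And can any use of positions, however elaborate, match pairwise majority? We show that, for fixed noise and many alternatives, both answers are negative at the level of the leading constant.

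### 1.1. Our contribution

Fix the noise parameter $\varphi=e^{-\theta}\in(0,1)$ and an error probability $\epsilon\in(0,1)$, and let $m\to\infty$. For each family below, the least sample complexity is $(1+o(1))(\ln m)/I$, where the rate $I$ depends only on $\varphi$ and is defined in Section 2.3.

| Family | Rate | Attained by | $1/I$ as $\theta\to0$ |
|---|---|---|---|
| All rules | $I_{\rm all}$ | every PM-c rule | $\sim 8/\theta^2$ |
| Rules that see only position counts | $I_{\rm pos}$ | a two-stage rule that knows $\varphi$ | $\sim 12/\theta^2$ |
| Scoring rules whose tie-breaking sees only scores | $I_{\rm sc}$ | Borda count | $\sim 4\pi^2/(3\theta^2)$ |

The first row is a routine sharpening of the bounds of Caragiannis et al. [2013], included in Section 3 as a benchmark. Our main results are the lower bounds in the other two rows.

Section 4 treats scoring rules. The difficulty is that a scoring vector can be arbitrarily irregular, so different parts of the ranking behave differently. We identify the most likely way in which Borda count misorders two neighbors. We then show that a slight modification of this pattern defeats *every* scoring vector at a constant fraction of locations. The proof first handles geometric scoring vectors, using a family of orthogonal polynomials, and then passes to all vectors by Pólya's positivity theorem.

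Section 5 treats arbitrary functions of the position counts. Below the threshold, many pairs of neighbors have identical counts in every position, so no such rule can separate them.

Section 6 proves that $I_{\rm sc}<I_{\rm pos}<I_{\rm all}$ at every noise level and computes the limiting ratios $3/2$ and $\pi^2/6$.

### 1.2. Related work

The closest work is that of Caragiannis et al. [2013], whose model and notion of sample complexity we use. Fligner and Verducci [1988] showed that Borda count is consistent under Mallows' model. Braverman and Mossel [2009] proved exponential tail bounds for displacements and analyzed average positions. Sima et al. [2024] give a logarithmic upper bound for Borda count, and Fotakis et al. [2021] study recovery from incomplete rankings. These papers do not determine leading constants. We know of no earlier lower bound for all scoring rules, or for all rules based on position counts, that exceeds the lower bound for unrestricted rules in this problem.

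Borda count is known to be optimal in other senses. Young [1988] observed that it selects the most likely best alternative when voters are nearly uninformed. Caragiannis et al. [2016] proved it optimal within a class of peer-grading rules when graders make no mistakes. Neither result concerns exact recovery of a ranking from noisy votes.

The limit law in Section 2.2 is a marginal of the two-sided infinite Mallows model of Gnedin and Olshanski [2012], and Bufetov and Chen [2024] give product formulas for a closely related measure. We derive the formulas that we need in Appendix A. Our other tools are classical: the method of types, the positivity theorem of Pólya [1928], matrix balancing [Osborne 1960], and the projection of a pairwise statistic onto additive ones [Hoeffding 1948].

## 2. PRELIMINARIES

Let $A$ be a set of $m$ alternatives. A ranking is a bijection $\sigma:A\to\{1,\dots,m\}$, where smaller positions are better. A profile consists of $n$ rankings, called votes. We write $\bar\sigma(a)$ for the average position of $a$ in the profile.

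### 2.1. Voting rules

A voting rule maps a profile to a possibly random ranking. It is *PM-c* if it returns $\sigma$ whenever a strict majority agrees with $\sigma$ on every pair.

*Definition 2.1 (Position-Based Rules).* The *position counts* of an alternative record, for each $j$, the number of votes that place it in position $j$. A rule is *position-based* if its output distribution depends only on the position counts of the alternatives.

A *scoring rule* has a vector $\alpha_1\ge\dots\ge\alpha_m$. It gives $a$ the sum of $\alpha_{\sigma(a)}$ over the votes, and sorts the alternatives by decreasing score. Throughout, its tie-breaking may be randomized and may use the names and scores of the alternatives, but nothing else about the profile. The vector may depend on $m$, $n$ and $\varphi$. Borda count has $\alpha_j=m-j$, so it sorts by increasing $\bar\sigma$.

Scoring rules and the Bucklin rule, the examples of *position-dominance consistent* rules given by Caragiannis et al. [2013], are defined through position counts. That consistency condition only constrains profiles in which all first-place counts differ. It is therefore vacuous for $n<m-1$, which is why we restrict the information available to the rule instead.

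### 2.2. Mallows' model

Let the true ranking $\sigma^*$ be $a_1\succ\dots\succ a_m$. In the model of Mallows [1957], votes are independent, and a vote that disagrees with $\sigma^*$ on $k$ pairs has probability proportional to $\varphi^k$. Except in Section 6, $\varphi=e^{-\theta}$ is fixed and constants may depend on it. "With high probability" means with probability tending to 1 as $m\to\infty$.

A *block* is a set of alternatives that are consecutive in $\sigma^*$. The following fact is standard.

**LEMMA 2.2.** *Partition $A$ into blocks, and condition on the set of positions that each block occupies in a vote. The orders within the blocks are then independent Mallows rankings with parameter $\varphi$.*

PROOF. The number of disagreements between different blocks depends only on the sets of positions. The remaining disagreements add over the blocks. □ (Lemma 2.2)

For a random vote, put $X_i=\sigma(a_i)-i$ and $Y_i=\sigma(a_{i+1})-i$. The next lemma is proved in Appendix A.

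**LEMMA 2.3.** *As $\min(i,m-i)\to\infty$, the law of $(X_i,Y_i)$ converges to the law $P$ of a pair $(X,Y)$. We have $P(x,y)>0$ exactly when $x\ne y$, and $Y-1$ has the law of $X$. For a constant $C$ and all $m,i,x,y$,*
$$\Pr[X_i=x]\le C\Pr[X=x],\qquad \Pr[(X_i,Y_i)=(x,y)]\le C\,P(x,y).$$
*Moreover, with $J=\min(X,Y)$ and $D=|X-Y|$:*

*(a) The event $X<Y$ has probability $1/(1+\varphi)$ and is independent of $(J,D)$.*

*(b) For $|\mu|<\theta$,*
$$\mathbb E\,e^{\mu X}=\prod_{k\ge1}\left(1-\frac{\sinh^2(\mu/2)}{\sinh^2(k\theta/2)}\right)^{-1}.$$

*(c) With $h_d=d\varphi^d/(1-\varphi^d)$,*
$$\Pr[D=d]=(1+\varphi^{-1})(h_d-2h_{d+1}+h_{d+2})=\Theta(d\varphi^d).$$

*(d) If $\varphi^2<z<\varphi^{-2}$, then $\mathbb E[z^{J+(d-1)/2}\mid D=d]$ is finite and nondecreasing in $d$. For every other $z>0$, $\mathbb E[z^J\mid D=1]=\infty$.*

We record two consequences, both uniform in $m$ and $i$. First,
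$$\Pr[|X_i|\ge t]=O(e^{-\theta t/2}).\tag{1}$$
Second, $Y_i-X_i$ has mean at least $\tanh(\theta/2)$ by Lemma 2.2, and bounded variance by (1). Chebyshev's inequality gives
$$\Pr[\bar\sigma(a_i)\ge\bar\sigma(a_{i+1})]=O(1/n).\tag{2}$$

### 2.3. Thresholds and rates

Let $\mathrm{Acc}^r(n)$ be the minimum, over $\sigma^*$, of the probability that rule $r$ returns $\sigma^*$ from $n$ votes. The sample complexity $N^r(\epsilon)$ is the least $n$ with $\mathrm{Acc}^r(n)\ge1-\epsilon$.

*Definition 2.4 (Rate of a Family).* A family of rules has *rate* $I$ if the following hold as $m\to\infty$.

1. For every $c<1/I$, $\mathrm{Acc}^r(n)\to0$ uniformly over rules $r$ in the family and $n\le c\ln m$.
2. For every $c>1/I$, some rule in the family has $\mathrm{Acc}^r(\lceil c\ln m\rceil)\to1$.

The least value of $N^r(\epsilon)$ in the family is then $(1+o(1))(\ln m)/I$ for every fixed $\epsilon\in(0,1)$.

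For $g:\mathbb Z\to\mathbb R$, let $M(g)=\mathbb E\,e^{g(X)-g(Y)}$, and write $g_\lambda(x)=\lambda x$. Define
$$I_{\rm all}=\ln\cosh(\theta/2),\qquad I_{\rm pos}=-\ln\inf_g M(g),\qquad I_{\rm sc}=-\ln\inf_\lambda M(g_\lambda).$$
By Lemma 2.3(a),
$$M(g)=\frac{\mathbb E\cosh\big(\theta/2-(g(J+D)-g(J))\big)}{\cosh(\theta/2)},\tag{3}$$
so $I_{\rm sc}\le I_{\rm pos}\le I_{\rm all}$. Part (c) gives the explicit formula
$$M(g_\lambda)=\sum_{d\ge1}(h_d-2h_{d+1}+h_{d+2})\big(e^{\lambda d}+\varphi^{-1}e^{-\lambda d}\big).$$
This strictly convex function of $\lambda$ is finite for $|\lambda|<\theta$ and tends to infinity as $\lambda\uparrow\theta$. Its derivative at $0$ is $\mathbb E[X-Y]=-1$. It therefore has a unique minimizer $\lambda^*\in(0,\theta)$, and $I_{\rm sc}>0$.

## 3. THE BENCHMARK AND THE BASIC TOOLS

### 3.1. Unrestricted rules

**PROPOSITION 3.1.** *The family of all rules has rate $I_{\rm all}$, and every PM-c rule attains it.*

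PROOF. A vote reverses any given pair with probability at most $\varphi/(1+\varphi)$ [Caragiannis et al. 2013, proof of Theorem 3.6]. By the Chernoff bound, the pair lacks a correct strict majority with probability at most $(2\sqrt\varphi/(1+\varphi))^n=e^{-nI_{\rm all}}$. For $n=\lceil c\ln m\rceil$, (1) shows that with high probability no vote reverses a pair $a_i,a_j$ with $|i-j|\ge\ln^2m$. A union bound over the other $O(m\ln^2m)$ pairs proves the upper bound.

For the lower bound, split a fixed ranking into $\lfloor m/2\rfloor$ consecutive pairs, plus a singleton if $m$ is odd. Obtain $\sigma^*$ by swapping each pair independently with probability $1/2$. The law of the sets of positions occupied by the pairs does not depend on these swaps. By Lemma 2.2, the rule must guess $\lfloor m/2\rfloor$ independent bits, each from $n$ copies flipped independently with probability $\varphi/(1+\varphi)$. The best guess for one bit fails with probability at least
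$$\tfrac12\Pr\!\big[\mathrm{Bin}(n,\tfrac{\varphi}{1+\varphi})=\lceil n/2\rceil\big]\ge\frac{\sqrt\varphi}{2(n+1)}e^{-nI_{\rm all}}.$$
For $n\le c\ln m$ and $c<1/I_{\rm all}$, this is $\omega(1/m)$. So all guesses are correct with probability $o(1)$. □ (Proposition 3.1)

### 3.2. Typical and atypical neighbors

Our upper bounds use the following lemma.

**LEMMA 3.2.** *Suppose that $c\ln(1/M(g))>1$, and let $n=\lceil c\ln m\rceil$. For every sufficiently large constant $K$, with high probability all $K<i<m-K$ satisfy*
$$\sum_{\text{votes}}g(X_i)<\sum_{\text{votes}}g(Y_i).$$

PROOF. The inequality fails at $i$ with probability at most $(\mathbb E\,e^{g(X_i)-g(Y_i)})^n$. By Lemma 2.3 and dominated convergence, the expectation tends to $M(g)$ as $\min(i,m-i)\to\infty$. For large $K$, each failure probability is thus at most $m^{-1-\eta}$ for some $\eta>0$. □ (Lemma 3.2)

The *type* of a profile at $i$ is the empirical distribution of $(X_i,Y_i)$ over the votes. An *$n$-type* is a distribution whose probabilities are multiples of $1/n$. Write $\mathrm{KL}(Q\|P)=\sum Q\ln(Q/P)$. Our lower bounds use the fact that every type of sufficiently small divergence occurs somewhere.

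**LEMMA 3.3.** *Let $Q$ have finite support $S$, and suppose that $c\,\mathrm{KL}(Q\|P)<1$. There is a neighborhood $U$ of $Q$, among distributions on $S$, with the following property. Fix $\gamma>0$ and an integer $k$. Let $n\le c\ln m$, let $Q_n\in U$ be an $n$-type, and let $G\subseteq\{1,\dots,m-1\}$ have size at least $\gamma m$. With high probability, uniformly over these choices, the type equals $Q_n$ at $k$ pairwise nonconsecutive indices of $G$.*

PROOF. Choose $U$ and $\eta>0$ so that $c(\mathrm{KL}(Q'\|P)+\eta)\le1-\eta$ for all $Q'\in U$. Let $\ell=\lceil\ln^2m\rceil$. Choose $G'\subseteq G\cap[\ell,m-\ell]$ of size $\Omega(m/\ell)$ whose elements are more than $\ell$ apart.

Let $V_j$ count the alternatives among $a_1,\dots,a_{j-1}$ that a vote ranks below $a_j$. The map from votes to $(V_1,\dots,V_m)$ is a bijection onto a product set, and the vote has weight $\prod_j\varphi^{V_j}$. So the $V_j$ are independent. The vote is built by inserting $a_j$ at position $j-V_j$ for $j=1,\dots,m$.

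For $i\in G'$, define $(X_i',Y_i')$ like $(X_i,Y_i)$, but in the vote restricted to $a_1,\dots,a_{i+\ell}$. This pair depends only on $V_i,\dots,V_{i+\ell}$, so these pairs are independent over $G'$. The restricted vote is a Mallows ranking, so the law $P_i'$ of the pair converges to $P$ uniformly over $G'$.

The primed and unprimed pairs differ only if some $a_j$ with $j>i+\ell$ precedes $a_i$ or $a_{i+1}$. That requires a displacement of at least $\ell/2$. By (1), with high probability this happens in no vote.

By the standard bound on the probability of a type [Cover and Thomas 2006, Theorem 11.1.4], for large $m$ the primed type at $i$ equals $Q_n$ with probability at least
$$(n+1)^{-|S|}e^{-n\,\mathrm{KL}(Q_n\|P_i')}\ge(n+1)^{-|S|}\,m^{-1+\eta}.$$
The number of such $i\in G'$ therefore dominates a binomial variable whose mean tends to infinity. □ (Lemma 3.3)

Finally, a rule cannot reliably order alternatives that look the same to it.

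**LEMMA 3.4.** *Let $s(a)$ be a fixed function of the position counts of $a$, and let $r$ see only $(s(a))_{a\in A}$. Choose $\sigma^*$ uniformly at random. The probability that $r$ is correct and $k$ disjoint pairs are tied under $s$ is at most $2^{-k}$.*

PROOF. First generate the votes over the true indices $1,\dots,m$, obtaining values $s_1,\dots,s_m$. Then attach the names using an independent uniform $\sigma^*$. Condition on both $(s_i)_i$ and $(s(a))_a$. Now $\sigma^*$ is independent of the output and uniform over the bijections satisfying $s_{\sigma^*(a)}=s(a)$. If $k$ disjoint pairs are tied, there are at least $2^k$ such bijections. □ (Lemma 3.4)

## 4. NO SCORING RULE HAS A BETTER THRESHOLD THAN BORDA COUNT

**THEOREM 4.1.** *For every fixed $\varphi\in(0,1)$, the family of scoring rules whose tie-breaking sees only the scores has rate $I_{\rm sc}$. Borda count attains this rate.*

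### 4.1. The pattern that defeats Borda count

Define
$$Q^*(x,y)=P(x,y)\,e^{\lambda^*(x-y)}/M(g_{\lambda^*}).$$
Since $\lambda^*$ is an interior minimizer, $\mathbb E_{Q^*}|Y-X|<\infty$ and $\mathbb E_{Q^*}[Y-X]=0$. Hence $\mathrm{KL}(Q^*\|P)=I_{\rm sc}$.

To handle other scoring vectors, encode an outcome $(x,y)$ by the Laurent polynomial
$$L_{x,y}(z)=\frac{z^y-z^x}{z-1}.$$
For $x<y$ this equals $z^x+\dots+z^{y-1}$, and $L_{y,x}=-L_{x,y}$. For $z>0$, define the possibly infinite sums
$$L^+(z)=\sum_{x<y}Q^*(x,y)L_{x,y}(z),\qquad L^-(z)=\sum_{x>y}Q^*(x,y)L_{y,x}(z).$$
Suppose that the consecutive gaps of a scoring vector form a geometric sequence with ratio $z$. Then, up to scale, $L^+(z)$ and $L^-(z)$ are the expected gain and loss of the better neighbor under $Q^*$.

**LEMMA 4.2.** *For every $z>0$, $L^+(z)\le L^-(z)$. The inequality is strict if $z\ne1$ and $L^+(z)<\infty$.*

PROOF. The case $z=1$ is the identity $\mathbb E_{Q^*}[Y-X]=0$. Outside $(\varphi^2,\varphi^{-2})$, Lemma 2.3(d) gives $L^-(z)=\infty$. So let $z=e^\mu\ne1$ lie in this interval.

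Put $w_d^\pm=d\cdot Q^*(Y-X=\pm d)$. By Lemma 2.3(a), the law of $J$ under $Q^*$ given $Y-X=\pm d$ is its law under $P$ given $D=d$. Thus $L^\pm(z)=\sum_d w_d^\pm u_d$, where
$$u_d=\frac{\sinh(d\mu/2)}{d\sinh(\mu/2)}\cdot\mathbb E\big[z^{J+(d-1)/2}\mid D=d\big].$$
The first factor is strictly increasing in $d$, and the second is nondecreasing by Lemma 2.3(d).

We have $\sum_dw_d^+=\sum_dw_d^-<\infty$, and the ratio $w_d^-/w_d^+=\varphi e^{2\lambda^*d}$ is strictly increasing. So there is $d_0\ge1$ such that $w_d^-\le w_d^+$ for $d\le d_0$ and $w_d^->w_d^+$ for $d>d_0$. If $L^+(z)$ is infinite, so is $L^-(z)$. Otherwise,
$$L^-(z)-L^+(z)=\sum_d(w_d^--w_d^+)(u_d-u_{d_0})>0,$$
because every term is nonnegative and those with $d>d_0$ are positive. □ (Lemma 4.2)

### 4.2. From geometric vectors to all vectors

We use the univariate case of the theorem of Pólya [1928]: *if a real polynomial $f$ of degree $d$ is positive on $[0,\infty)$, then for some integer $T\ge0$ all $d+T+1$ coefficients of $(1+z)^Tf(z)$ are positive.*

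**LEMMA 4.3.** *For every $\eta>0$, there are integers $B,T$ and a distribution $Q$ supported in $[-B,B]^2$, with $\mathrm{KL}(Q\|P)<I_{\rm sc}+\eta$, such that the following holds for every $Q'$ that has the same support and is sufficiently close to $Q$. For every $m$, every nonincreasing vector $\alpha$, and every $B<i\le m-B-T$, some $j\in\{i,\dots,i+T\}$ satisfies*
$$\mathbb E_{Q'}[\alpha_{j+Y}]\ge\mathbb E_{Q'}[\alpha_{j+X}].\tag{4}$$

PROOF. For integers $B>R\ge1$, let $Q$ be $Q^*$ conditioned on
$$S=\{(x,y):-R\le x<y\le R\}\cup\{(x,y):-B\le y<x\le B\}.$$
Then
$$\mathrm{KL}(Q\|P)=I_{\rm sc}-\ln Q^*(S)+\lambda^*\mathbb E_Q[X-Y].$$
This tends to $I_{\rm sc}$ as $R\to\infty$, uniformly over $B>R$. Fix $R$ large enough for the required bound.

Let $L_R^+$ and $L_B^-$ be the parts of $L^+$ and $L^-$ that come from $S$. The omitted terms of $L^+$ are positive, so Lemma 4.2 gives $L_R^+(z)<L^-(z)$ for all $z>0$.

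The highest and lowest powers in $L_{R+1}^-$ lie beyond those in $L_R^+$. Hence $L^-_{R+1}>L_R^+$ outside a compact subset of $(0,\infty)$. The open sets $\{z:L_B^-(z)>L_R^+(z)\}$ increase with $B$ and cover that subset. We can therefore fix $B$ so that
$$F_Q(z):=-\mathbb E_Q[L_{X,Y}(z)]>0\quad\text{for all }z>0.$$
The powers in $F_Q$ range from $-B$ to $B-1$, and both extreme coefficients are positive. Apply Pólya's theorem to $z^BF_Q(z)$. For some $T$, all coefficients of $(1+z)^TF_Q(z)$ from degree $-B$ to degree $B-1+T$ are positive. The same then holds for $F_{Q'}$ whenever $Q'$ is a sufficiently close distribution on $S$. None of these choices involves $\alpha$.

Now consider the linear functional that maps $z^k$ to $\alpha_{i+k}-\alpha_{i+k+1}\ge0$. By telescoping, it maps $z^tL_{x,y}(z)$ to $\alpha_{i+t+x}-\alpha_{i+t+y}$. Applying it to $(1+z)^TF_{Q'}(z)$ gives
$$\sum_{t=0}^T\binom Tt\,\mathbb E_{Q'}[\alpha_{i+t+Y}-\alpha_{i+t+X}]\ge0.$$
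At least one summand is nonnegative, which is (4). □ (Lemma 4.3)

PROOF OF THEOREM 4.1. Let $c>1/I_{\rm sc}$ and $n=\lceil c\ln m\rceil$. By Lemma 3.2 with $g=g_{\lambda^*}$, with high probability $\bar\sigma(a_i)<\bar\sigma(a_{i+1})$ for all $K<i<m-K$. Equation (2) covers the remaining $2K$ indices. So Borda count returns $\sigma^*$.

Now let $c<1/I_{\rm sc}$ and $n\le c\ln m$. Take $Q$ from Lemma 4.3 with $c\,\mathrm{KL}(Q\|P)<1$. Once $n$ exceeds a constant, some $n$-type $Q_n$ is close enough to $Q$ for both Lemmas 3.3 and 4.3. Smaller $n$ are covered by Proposition 3.1.

Given a scoring vector, let $G$ be the set of indices $B<j\le m-B$ that satisfy (4) for $Q_n$. By Lemma 4.3, $|G|\ge m/(T+1)-O(1)$. If the type at $j\in G$ is $Q_n$, then $a_{j+1}$ scores at least as much as $a_j$. By Lemma 3.3, for any fixed $k$ this happens for $k$ disjoint pairs with high probability.

If one of these score inequalities is strict, the rule is wrong. Otherwise $k$ disjoint pairs are tied. Lemma 3.4 therefore bounds the accuracy by $2^{-k}+o(1)$, uniformly over $\alpha$ and $n$. Since $k$ is arbitrary, the accuracy tends to zero. □ (Theorem 4.1)

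## 5. THE LIMITS OF POSITION COUNTS

A position-based rule can use a different statistic in each part of the ranking. We now determine how much this freedom gains.

**THEOREM 5.1.** *For every fixed $\varphi\in(0,1)$, the family of position-based rules, which may depend on $\varphi$, has rate $I_{\rm pos}$.*

### 5.1. Neighbors with identical counts

Call a distribution on pairs *balanced* if its two marginals agree. A balanced type at $i$ means that $a_i$ and $a_{i+1}$ have the same position counts.

**LEMMA 5.2.** *The infimum of $M(g)$ is attained, and it equals the infimum over bounded $g$. There are balanced distributions $Q_R$, with support $\{(x,y)\in[-R,R]^2:x\ne y\}$, such that $\mathrm{KL}(Q_R\|P)\to I_{\rm pos}$ as $R\to\infty$.*

PROOF. For $R\ge1$, minimize
$$\sum_{|x|,|y|\le R}P(x,y)e^{g(x)-g(y)}$$
over $g$ with $g(0)=0$. The sum is at most 1 at $g=0$. Whenever it is at most 1, its individual terms give
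$$P(0,x)\le e^{g(x)}\le1/P(x,0)\qquad(0<|x|\le R).\tag{5}$$
So a minimizer $g^R$ exists. Let $M_R$ be the minimum, and put $Q_R(x,y)=P(x,y)e^{g^R(x)-g^R(y)}/M_R$ on $[-R,R]^2$. The first-order conditions say that $Q_R$ is balanced. It follows that $\mathrm{KL}(Q_R\|P)=-\ln M_R$.

The values $M_R$ increase to a limit $M_\infty\le\inf_gM(g)$. By (5), a subsequence of the $g^R$ converges pointwise to some $g^*$. Fatou's lemma gives $M(g^*)\le M_\infty$. Hence $M(g^*)=M_\infty=e^{-I_{\rm pos}}$.

Finally, truncate the values of $g^*$ to $[-t,t]$. The resulting integrand in $M$ is at most $1+e^{g^*(X)-g^*(Y)}$, so its expectation tends to $M(g^*)$ as $t\to\infty$. □ (Lemma 5.2)

PROOF OF THE LOWER BOUND IN THEOREM 5.1. Let $c<1/I_{\rm pos}$ and $n\le c\ln m$. Choose $R$ with $c\,\mathrm{KL}(Q_R\|P)<1$. We need an $n$-type near $Q_R$ that is exactly balanced.

View each pair $(x,y)$ as an arc. Since $Q_R$ is a circulation, it is a finite nonnegative combination $\sum_\Gamma w_\Gamma\mathbf 1_\Gamma$ of directed cycles. Take $\lfloor(n-2)w_\Gamma\rfloor$ copies of each cycle $\Gamma$. This uses between $n-O(1)$ and $n-2$ arcs. Add 2-cycles and at most one 3-cycle to reach exactly $n$ arcs. The resulting $n$-type is balanced, and it tends to $Q_R$ as $n\to\infty$.

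For $n$ above a constant, Lemma 3.3 gives, with high probability, $k$ disjoint pairs with identical position counts. Lemma 3.4 bounds the accuracy by $2^{-k}+o(1)$ for every fixed $k$. Proposition 3.1 covers smaller $n$. □ (Lower bound)

### 5.2. An optimal position-based rule

Lemma 3.2 can order $a_i$ and $a_{i+1}$, provided that we can identify the pair and its index $i$. Average positions supply this information.

**LEMMA 5.3.** *Let $c>1/I_{\rm all}$ and $n=\lceil c\ln m\rceil$. For every sufficiently large constant $K$, with high probability $|\bar\sigma(a_i)-i|<1$ for all $K\le i\le m-K+1$.*

PROOF. Put $s=\sinh(\theta/2)$, and define $\mu\in(0,\theta)$ by $e^\mu=1+s^2$. Then $\sinh^2(\mu/2)=s^4/(4e^\mu)$. Using Lemma 2.3(b) and $\sinh(k\theta/2)\ge ks$, we get
$$\frac{e^\mu}{\mathbb E\,e^{\pm\mu X}}\ge e^\mu\Big(1-\frac{s^2}{4e^\mu}\sum_{k\ge1}k^{-2}\Big)\ge1+\frac{s^2}2\ge\sqrt{1+s^2}=e^{I_{\rm all}}.$$
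The probability that $\pm(\bar\sigma(a_i)-i)\ge1$ is at most $(e^{-\mu}\mathbb E\,e^{\pm\mu X_i})^n$. Dominated convergence and a union bound finish the proof, as in Lemma 3.2. □ (Lemma 5.3)

PROOF OF THE UPPER BOUND IN THEOREM 5.1. Let $c>1/I_{\rm pos}$ and $n=\lceil c\ln m\rceil$. Choose $g$ with $c\ln(1/M(g))>1$, and choose $K$ large enough for Lemmas 3.2 and 5.3. Call $i$ *interior* if $K<i<m-K$. The following rule is position-based.

1. Sort the alternatives by increasing $\bar\sigma$, breaking ties by name.
2. For each interior $i$ such that exactly two alternatives have averages in $(i,i+1)$, reorder those two by increasing $\sum_{\text{votes}}g(\sigma(a)-i)$.

With high probability, the conclusions of both lemmas hold. By (2), we may also assume that $\bar\sigma(a_i)<\bar\sigma(a_{i+1})$ for every noninterior $i$.

The averages of $a_1,\dots,a_K$ are then increasing and below $K+1$. Those of $a_{m-K+1},\dots,a_m$ are increasing and above $m-K$. Together with Lemma 5.3, this has two consequences. For interior $i$, only $a_i$ and $a_{i+1}$ can have averages in $(i,i+1)$. Also, if $j<k$ and $\bar\sigma(a_j)\ge\bar\sigma(a_k)$, then $j$ is interior, $k=j+1$, and both averages lie in $(j,j+1)$.

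Thus step 2 examines every pair that step 1 could have misordered. By Lemma 3.2, it orders every pair that it examines correctly. □ (Theorem 5.1)

## 6. HOW LARGE ARE THE GAPS?

**THEOREM 6.1.** *For every $\varphi\in(0,1)$, $I_{\rm sc}<I_{\rm pos}<I_{\rm all}$. Moreover,*
$$\lim_{\varphi\to1}\frac{I_{\rm all}}{I_{\rm pos}}=\frac32,\qquad\lim_{\varphi\to1}\frac{I_{\rm all}}{I_{\rm sc}}=\frac{\pi^2}6.$$

PROOF. *Strict inequalities.* If $I_{\rm pos}=I_{\rm all}$, then by (3) the minimizer from Lemma 5.2 satisfies $g^*(y)-g^*(x)=\theta/2$ for all $x<y$. Any three points contradict this.

If $I_{\rm sc}=I_{\rm pos}$, then $g_{\lambda^*}$ minimizes $M$. Varying its value at one point at a time shows that $Q^*$ is balanced. Then $Q^*(X\le k<Y)=Q^*(Y\le k<X)$ for all $k$, so $L^+$ and $L^-$ have equal coefficients. But take $z\in(\varphi,1/\varphi)$ with $z\neq1$. Since $Q^*\le e^{I_{\rm sc}}P$ on pairs $x<y$, Lemma 2.3(b) gives $L^+(z)<\infty$. This contradicts the strict inequality in Lemma 4.2.

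*Scaling.* From now on $\theta\to0$, and implicit constants do not depend on $\theta$. We have $I_{\rm all}\sim\theta^2/8$. For $|t|<1$, we have $|\sinh(t\theta/2)|/\sinh(k\theta/2)\le|t|/k$, so Lemma 2.3(b) and dominated convergence give
$$\mathbb E\,e^{t\theta X}\to\prod_{k\ge1}(1-t^2/k^2)^{-1}=\frac{\pi t}{\sin\pi t}.$$
Hence $\theta X$ converges in law to the logistic distribution, whose distribution function is $F(x)=1/(1+e^{-x})$. Since $D\le|X|+|Y-1|+1$, the Cauchy–Schwarz inequality also shows that $\mathbb E\,e^{\theta D/4}$ stays bounded.

*The ratio for scoring rules.* Summation by parts in Lemma 2.3(c) gives
$$\mathbb ED=(1+\varphi^{-1})h_1\sim\frac2\theta,\qquad \mathbb ED^2=(1+\varphi^{-1})\Big(2\sum_{d\ge1}h_d-h_1\Big)\sim\frac{2\pi^2}{3\theta^2},$$
where we used $\theta^2\sum_dh_d\to\int_0^\infty x/(e^x-1)\,dx=\pi^2/6$. Therefore
$$\min_\lambda\mathbb E(\theta/2-\lambda D)^2=\frac{\theta^2}4\Big(1-\frac{(\mathbb ED)^2}{\mathbb ED^2}\Big)=\frac{\theta^2}4\Big(1-\frac6{\pi^2}+o(1)\Big),$$
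and the minimizer is $O(\theta^2)$. Now use $1+u^2/2\le\cosh u\le1+u^2/2+u^4e^{|u|}$ in (3). At this minimizer the last term has expectation $O(\theta^4)$. So $I_{\rm all}-I_{\rm sc}=(1-6/\pi^2+o(1))\theta^2/8$, which gives the second limit.

*An upper bound on $I_{\rm pos}$.* Fix $k\ge3$ and put $b=\binom k2$. In the finite model, condition on the positions occupied by the block $a_i,\dots,a_{i+k-1}$. By Lemma 2.2, $\{a_i,a_{i+1}\}$ occupies any given two of these positions with probability between $\varphi^b/b$ and $\varphi^{-b}/b$.

For reals $f_1,\dots,f_k$, which we may shift to have sum zero,
$$\sum_{s<t}\big(1-(f_t-f_s)\big)^2=b-2\sum_s(2s-k-1)f_s+k\sum_sf_s^2\ge b-\frac{k^2-1}3=b\cdot\frac{k-2}{3k}.$$
For bounded $g$, apply this to the values of $2g(\cdot-i)/\theta$ at the $k$ positions, and pass to the limit law $P$. With (3) and Lemma 5.2, we obtain
$$I_{\rm all}-I_{\rm pos}\ge\ln\Big(1+\frac{\theta^2}8\,\varphi^b\,\frac{k-2}{3k}\Big).$$
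Letting $\theta\to0$ and then $k\to\infty$ gives $\limsup I_{\rm pos}/I_{\rm all}\le2/3$.

*A lower bound on $I_{\rm pos}$.* Take $g(x)=\theta F(\theta x)$, and put $\Delta=F(\theta Y)-F(\theta X)$. By (3),
$$I_{\rm all}-I_{\rm pos}\le\frac{\theta^2}8\,\mathbb E(1-2|\Delta|)^2+O(\theta^4).$$
The variable $F(\theta X)$ converges in law to the uniform distribution on $[0,1]$, and $F'=F(1-F)$. By Lemma 2.3(a), and because $Y$ has the law of $X+1$,
$$\tanh(\theta/2)\,\mathbb E|\Delta|=\mathbb E\Delta=\theta\,\mathbb EF'(\theta X)+O(\theta^2)=\theta(1/6+o(1)).$$
Thus $\mathbb E|\Delta|\to1/3$.

For the second moment, use the same block of $k$ alternatives and the inequality $\sum_{s<t}(f_s-f_t)^2\le k\sum_s(f_s-1/2)^2$. This gives
$$\mathbb E\Delta^2\le\frac{\varphi^{-b}k}{b}\sum_{s=0}^{k-1}\mathbb E\big(F(\theta(X+s))-\tfrac12\big)^2\longrightarrow\frac k{6(k-1)}.$$
Since $k$ is arbitrary, $\limsup\mathbb E\Delta^2\le1/6$. Hence $\limsup\mathbb E(1-2|\Delta|)^2\le1-4/3+2/3=1/3$, and $\liminf I_{\rm pos}/I_{\rm all}\ge2/3$. □ (Theorem 6.1)

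## 7. DISCUSSION

Positional voting incurs two separate costs under Mallows' model. Reducing the profile to position counts forgets which positions came from the same vote, and at high noise this raises the threshold by 50%. Requiring one scoring vector for the whole ranking raises the total cost to about 64%. No choice of vector reduces that cost below Borda's.

Our thresholds hold with $\varphi$ and $\epsilon$ fixed, so they are set by the many neighbors in the middle of the ranking. If $\epsilon$ shrinks quickly with $m$, the few pairs near the ends may dominate, and we make no claim that Borda count remains optimal. We have also not proved that $3/2$ and $\pi^2/6$ bound the two ratios at every noise level. Finally, it would be interesting to know whether the ordering of the three families persists under the other distance-based noise models of Caragiannis et al. [2013].

## REFERENCES

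BRAVERMAN, M. AND MOSSEL, E. 2009. Sorting from noisy information. arXiv:0910.1191.

BUFETOV, A. AND CHEN, K. 2024. Mallows product measure. arXiv:2402.09892.

CARAGIANNIS, I., KRIMPAS, G. A., AND VOUDOURIS, A. A. 2016. How effective can simple ordinal peer grading be? arXiv:1602.07985.

CARAGIANNIS, I., PROCACCIA, A. D., AND SHAH, N. 2013. When do noisy votes reveal the truth? In *Proc. of 14th EC*.

COVER, T. M. AND THOMAS, J. A. 2006. *Elements of Information Theory*, 2nd ed. Wiley.

FLIGNER, M. A. AND VERDUCCI, J. S. 1988. Multistage ranking models. *Journal of the American Statistical Association 83*, 892–901.

FOTAKIS, D., KALAVASIS, A., AND STAVROPOULOS, K. 2021. Aggregating incomplete and noisy rankings. In *Proc. of 24th AISTATS*. arXiv:2011.00810.

GASPER, G. AND RAHMAN, M. 2004. *Basic Hypergeometric Series*, 2nd ed. Cambridge University Press.

GNEDIN, A. AND OLSHANSKI, G. 2012. The two-sided infinite extension of the Mallows model for random permutations. *Advances in Applied Mathematics 48*. arXiv:1103.1498.

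HOEFFDING, W. 1948. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics 19*, 293–325.

MALLOWS, C. L. 1957. Non-null ranking models. *Biometrika 44*, 114–130.

OSBORNE, E. E. 1960. On pre-conditioning of matrices. *Journal of the ACM 7*, 338–345.

PÓLYA, G. 1928. Über positive Darstellung von Polynomen. *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich 73*, 141–145.

SIMA, J., RANA, V., AND MILENKOVIC, O. 2024. Federated aggregation of Mallows rankings: A comparative analysis of Borda and Lehmer coding. arXiv:2409.00848.

YOUNG, H. P. 1988. Condorcet's theory of voting. *American Political Science Review 82*, 1231–1244.

## A. THE POSITIONS OF TWO NEIGHBORS

Write $(u)_k=\prod_{j=0}^{k-1}(1-u\varphi^j)$, allowing $k=\infty$. We use two classical identities. The first is MacMahon's: the sum of $\varphi^{\text{inversions}}$ over all words with letter multiplicities $k_1,k_2,\dots$ is $(\varphi)_{k_1+k_2+\cdots}/\prod_j(\varphi)_{k_j}$. The second is the $q$-binomial theorem [Gasper and Rahman 2004, Section 1.3]:
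$$\sum_{k\ge0}\frac{(u)_k}{(\varphi)_k}v^k=\frac{(uv)_\infty}{(v)_\infty}\qquad(|v|<1).$$
Applying it first to the sum over $r$ and then to the sum over $l$ gives, for $|u|,|v|<1$,
$$\sum_{l,r\ge0}\frac{\varphi^{lr}u^lv^r}{(\varphi)_l(\varphi)_r}=\frac1{(v)_\infty}\sum_{l\ge0}\frac{(v)_l}{(\varphi)_l}u^l=\frac{(uv)_\infty}{(u)_\infty(v)_\infty}.\tag{6}$$

PROOF OF LEMMA 2.3. Consider the block $\{a_i\}$ or $\{a_i,a_{i+1}\}$. In a vote, replace the alternatives of the block by the letter 2, all better alternatives by 1, and all worse alternatives by 3. The resulting word has probability proportional to $\varphi^{\text{inversions}}$.

*One alternative.* Suppose that $l$ threes precede the 2 and $r$ ones follow it. Then $X_i=l-r$. With $p=i-1$ and $q=m-i$, MacMahon's identity shows that, when feasible, this event has probability
$$\varphi^{lr+l+r}\cdot\frac{(\varphi)_{p-r+l}}{(\varphi)_{p-r}(\varphi)_l}\cdot\frac{(\varphi)_{q-l+r}}{(\varphi)_{q-l}(\varphi)_r}\cdot\frac{(\varphi)_p(\varphi)_1(\varphi)_q}{(\varphi)_m}.$$
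As $p,q\to\infty$, this tends to
$$(1-\varphi)(\varphi)_\infty\frac{\varphi^{lr+l+r}}{(\varphi)_l(\varphi)_r}.$$
Since $(\varphi)_k$ decreases from 1 to $(\varphi)_\infty$, the finite expression is at most $C=(\varphi)_\infty^{-2}$ times its limit. By (6),
$$\mathbb E\,z^X=\frac{(\varphi)_\infty^2}{(\varphi z)_\infty(\varphi/z)_\infty}\qquad(\varphi<z<1/\varphi).$$
Taking $z=1$ shows that the limit is a probability distribution, and taking $z=e^\mu$ gives (b).

*Two alternatives.* Suppose that $l$ threes precede the first 2, that $r$ ones follow the second, and that $s$ ones and $t$ threes lie between them. Then $J=l-r-s$ and $D=s+t+1$. Count the inversions within each of the three segments by MacMahon's identity, and the others directly. The limiting probability is
$$(1-\varphi)(1-\varphi^2)(\varphi)_\infty\;\varphi^{lr+l(s+2)+r(t+2)+s+t}\;\frac{(\varphi)_{s+t}}{(\varphi)_l(\varphi)_r(\varphi)_s(\varphi)_t},\tag{7}$$
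with the same domination constant $C$. Lemma 2.2 determines the order of the two alternatives and gives (a). The one-alternative limit gives tightness, so $P$ is a probability distribution, and it identifies the marginals $X$ and $Y-1$. Positivity of $P(x,y)$ for $x\neq y$ follows from (7).

Let $z=w^2\in(\varphi^2,\varphi^{-2})$ with $w>0$. Sum (7) using (6) with $u=z\varphi^{s+2}$ and $v=\varphi^{t+2}/z$. For $k\ge0$ we obtain
$$\mathbb E\big[z^{J+k/2}\,\mathbf 1_{D=k+1}\big]=\frac{(\varphi^2)_\infty^2}{(\varphi^2z)_\infty(\varphi^2/z)_\infty}\cdot\frac{(1-\varphi)^3(1-\varphi^2)\varphi^k}{(\varphi^{k+1})_3}\cdot R_k(w),\tag{8}$$
where
$$R_k(w)=\sum_{s+t=k}\frac{(\varphi^2z)_s(\varphi^2/z)_t}{(\varphi)_s(\varphi)_t}\,w^{t-s}.$$
These are Rogers' continuous $q$-ultraspherical polynomials, with $q=\varphi$ and parameter $\varphi^2$, in the variable $\xi=(w+1/w)/2\ge1$. By the $q$-binomial theorem, their generating function is
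$$H(v)=\sum_kR_k(w)v^k=\frac1{(1-vw)(1-\varphi vw)(1-v/w)(1-\varphi v/w)}.$$
Consequently,
$$R_k(w)=(1-\varphi)^{-2}\sum_{s+t=k}(1-\varphi^{s+1})(1-\varphi^{t+1})\,w^{t-s}>0.$$

*Part (c).* Put
$$B_d=(1-\varphi)^2R_{d-1}(1)=d(1+\varphi^{d+1})-\frac{2\varphi(1-\varphi^d)}{1-\varphi}=\Theta(d).$$
Equation (8) at $z=1$ gives $\Pr[D=d]=(1+\varphi)(1-\varphi)^2\varphi^{d-1}B_d/(\varphi^d)_3$. Putting the three terms of $h_d-2h_{d+1}+h_{d+2}$ over a common denominator gives $(1-\varphi)^2\varphi^dB_d/(\varphi^d)_3$. This proves (c).

*Part (d).* The generating function satisfies
$$(1-2\xi v+v^2)H(v)=(1-2\xi\varphi^2v+\varphi^4v^2)H(\varphi v).$$
Comparing coefficients, the ratios $\rho_k=R_{k+1}/R_k>0$ satisfy $\rho_0=2\xi(1+\varphi)$ and
$$(1-\varphi^{k+1})\rho_k=2\xi(1-\varphi^{k+2})-\frac{1-\varphi^{k+3}}{\rho_{k-1}}\qquad(k\ge1).$$
By induction, every $\rho_k$ is increasing in $\xi\ge1$. Hence $R_k(w)/R_k(1)$ is nondecreasing in $k$. By (8), $\mathbb E[z^{J+k/2}\mid D=k+1]$ is this ratio times a finite positive factor that does not depend on $k$. This proves the first claim of (d).

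For the second claim, set $s=t=0$ in (7). The terms with $r=0$ make $\mathbb E[z^J\mid D=1]$ diverge when $z\ge\varphi^{-2}$. Those with $l=0$ make it diverge when $z\le\varphi^2$. □ (Lemma 2.3)
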